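# The Cost of Remembering: Integer Variables in Relaxations of Implicit Lipschitz Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating an implicit Lipschitz constraint at an infeasible point excludes a cube from its domain. The master problem of Schmidt, Sirvent, and Wollner spends $2dk$ binary variables on $k$ such cubes in dimension $d$. For fixed $d\ge2$, we determine up to lower-order terms how many integer variables an exact model of the remaining set needs in the worst case. Suppose that every evaluation point lies outside the earlier cubes, as master solutions do. Then $\log_2k+(\lceil d/2\rceil-1)\log_2\log_2R$ binary variables suffice, where $R$ is the Lipschitz constant times the diameter of the domain divided by the tolerance. The formulation is ideal and has size $k\operatorname{polylog}R$. The second term becomes a constant if the Lipschitz constant is overestimated by a fixed factor. For arbitrary evaluation points, the two answers are $\lceil d/2\rceil\log_2k$ and $\lfloor d/2\rfloor\log_2k$. All coefficients are best possible, even for convex formulations with general integer variables. The main geometric result is that a box minus $k$ arbitrarily oriented axis-parallel open orthants is a union of $k^{\lfloor d/2\rfloor}\operatorname{polylog}k$ boxes.

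2020 *Mathematics Subject Classification.* 90C11, 90C26, 90C56, 52C17.

*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Mixed-Integer Formulations, Unions of Cubes.

## 1. Introduction

Nonconvex mixed-integer nonlinear problems are often solved through a sequence of mixed-integer linear (MILP) relaxations. Such a method stores what it has learned about the nonlinearities in the next MILP. Since this information is nonconvex, storing it takes integer variables. This applies in particular to constraints for which only function values and a Lipschitz constant are available; see [8, 9, 14, 15].

Schmidt, Sirvent, and Wollner [15] treat an implicit constraint $F(x)=0$ in $d$ variables by evaluating $F$ at the solution $y$ of a master problem. They then exclude the open cube of radius $|F(y)|/L$ around $y$, where $L$ is a Lipschitz constant. Every cube is modeled with $2d$ new binary variables, and the growing master problems are a main difficulty in their gas network study. They also ask whether other iterates could exclude larger regions. We ask how many integer variables the relaxation really needs, and whether the answer depends on where $F$ is evaluated.

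The question is essentially geometric. A union of $N$ boxes can be modeled with $\lceil\log_2N\rceil$ binary variables [16, 17], and the midpoint lemma of [12] provides lower bounds. Applied to the grid spanned by $k$ cubes, the first fact gives $d\log_2k+O(1)$ binary variables. To do better, one has to cover the complement of the cubes by fewer convex sets.

Boissonnat et al. [4] show that a union of $k$ axis-parallel cubes has $O(k^{\lceil d/2\rceil})$ faces, and $O(k^{\lfloor d/2\rfloor})$ faces if the cubes are congruent. In general, however, a polyhedral set can need many more convex pieces than it has faces [5]. For $d=3$, Chew et al. [6] decompose the union of congruent cubes. Agarwal, Sharir, and Steiger [1] partition the complement of cubes in $\mathbb R^3$ into nearly as few boxes as it has vertices, and into $O(k\log k)$ boxes in the congruent case. For every $d$, decompositions with $O(k^{\lfloor d/2\rfloor})$ boxes are known for orthants that all point in the same direction [10]. For arbitrarily oriented orthants, the partition of Overmars and Yap [13] gives $O(k^{d/2})$ boxes. We are not aware of an earlier bound with the correct exponent for such orthants in odd dimensions $d\ge5$, or for cubes in even dimensions $d\ge4$.

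Two properties turn out to decide the answer:

1. whether the evaluation points are *successive*, meaning that each lies outside the earlier cubes;
2. whether $F$ is in fact $\lambda L$-Lipschitz for some $\lambda<1$.

Let $R=L\sigma/\varepsilon$, where $\sigma$ is the longest side of the domain and $\varepsilon$ is the tolerance, and let $m=\min\{k,\log_2R\}$.

TABLE 1. Worst-case number of convex pieces after $k$ evaluations, for fixed $d\ge2$.

| Evaluation points | fixed $\lambda<1$ | $\lambda=1$ |
|---|---|---|
| successive | $k$ | $k\,m^{\lceil d/2\rceil-1}$ |
| arbitrary | $k^{\lfloor d/2\rfloor}$ | $k^{\lceil d/2\rceil}$ |

Our contribution is Table 1. The number of integer variables needed is the binary logarithm of the respective entry. We fix the setting in Section 2 and prove the upper bounds in Section 3. They hold up to constant factors, except that we lose a polylogarithmic factor in the lower left entry for odd $d$ and in the right column for even $d\ge4$. The upper left entry and the case of cubes in odd dimension follow rather quickly from classical partitions. The main new tool is Theorem 3.5, which removes the remaining factor $\sqrt k$ by combining weighted matchings with Brouwer's theorem. Section 4 gives the lower bounds for large $k$ with $k\le R^{1/4}$. Those in the first row are attained by runs of the algorithm of [15]. Section 5 lists what remains open.

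## 2. Problem Definition

The problems of [15] have the form

$$\min\{h^\top x:\ x\in X,\ F_i(x_{\mathrm c(i)})=0,\ i\in[p]\},\tag{1}$$

where $X$ is a bounded mixed-integer linear set, $x_{\mathrm c(i)}$ is a subvector of the continuous variables, and $[p]=\{1,\dots,p\}$. The master problem relaxes every nonlinear constraint separately. We therefore consider a single function $F$ of $d\ge2$ variables on a full-dimensional compact box $D$ with longest side $\sigma$.

All boxes and cubes are axis-parallel, $\|\cdot\|$ is the maximum norm, and logarithms are binary. Constants in $O(\cdot)$ depend only on $d$, and those in $O_\lambda(\cdot)$ also on $\lambda$.

**Assumption 1.** *The function $F$ is $\lambda L$-Lipschitz on $D$ with $\lambda\in(0,1]$. It has been evaluated at a sample $y^1,\dots,y^k\in D$ with $|F(y^j)|\ge\varepsilon$, and $R:=L\sigma/\varepsilon\ge2$.*

The relaxation of the zero set of $F$ is

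$$\Omega=D\setminus\bigcup_{j\in[k]}B^j,\qquad B^j=\{x:\|x-y^j\|<r_j\},\qquad r_j=\frac{|F(y^j)|}{L}.\tag{2}$$

We disregard the trivial case $\Omega=\emptyset$.

**Definition 2.1.** The sample is *successive* if $y^j\notin B^i$ for all $i<j$.

The iterates of Algorithm 1 in [15] are successive. This remains true with the initial sampling of Remark 3.5 there.

**Definition 2.2.** A *formulation* of $\Omega$ with $q$ integer variables is a convex set $K$ such that $\Omega=\{x:(x,\mu,z)\in K\text{ for some real vector }\mu\text{ and some }z\in\mathbb Z^q\}$. It is *ideal* if $K$ is a polytope whose vertices all have integral $z$.

Let $N(\Omega)$ be the smallest number of closed, possibly lower-dimensional boxes whose union is $\Omega$. A *witness set* is a set $W\subseteq\Omega$ in which no two distinct points have their midpoint in $\Omega$. The next lemma is known [12, 16, 17].

**Lemma 2.3.** *The set $\Omega$ has an ideal formulation with $\lceil\log N(\Omega)\rceil$ binary variables and $O(N(\Omega))$ continuous variables and linear constraints. If $W$ is a witness set, every formulation has at least $\log|W|$ integer variables.*

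*Proof.* Assign distinct binary vectors $b^s$ to the boxes $[l^s,u^s]$ and use

$$\sum_s\mu_sl^s\le x\le\sum_s\mu_su^s,\qquad z=\sum_s\mu_sb^s,\qquad\sum_s\mu_s=1,\qquad\mu\ge0.\tag{3}$$

If $z$ is integral, then $\mu$ is a unit vector. Every solution of (3) is a convex combination of points $(x^s,e_s,b^s)$ with $x^s\in[l^s,u^s]$, so the formulation is ideal.

If $|W|>2^q$, two points of $W$ have integer vectors that agree modulo 2. By convexity their midpoint lies in $\Omega$, a contradiction. □

## 3. Formulation

It remains to cover $\Omega$ by few boxes. We work with a finite family of open, possibly unbounded boxes, called *obstacles*. A point is *free* if it lies in no obstacle. For a full-dimensional compact box $Q=Q_1\times\dots\times Q_d$, let $N^\circ(Q)$ be the smallest number of full-dimensional free boxes in $Q$ that cover the free part of $Q$ up to a null set. Partitions are also understood up to null sets.

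Touching cubes can leave lower-dimensional parts of $\Omega$. The following lemma recovers them.

**Lemma 3.1.** *Move all facets of all obstacles inward by $\eta$. If $N^\circ(D)\le N$ for all small $\eta>0$, then the original free part of $D$ is a union of at most $N$ closed boxes.*

*Proof.* Let $x\in D$ be free for the original obstacles. All points of $D$ within distance $\eta$ of $x$ are free for the shrunken ones. Hence $x$ lies in the union of the $N$ boxes, since this union is closed. Let $\eta\to0$ along a sequence for which the corners of all boxes converge. The limit boxes contain every such $x$. They are free, because each point of an obstacle has a neighborhood that lies in the shrunken obstacle for all small $\eta$. □

An obstacle $O$ *cuts* $Q$ in direction $i$ if it meets $Q$ and an endpoint of $O_i$ lies in $\operatorname{int}Q_i$. If it meets $Q$ without cutting it in direction $i$, then $O_i\supseteq\operatorname{int}Q_i$. Let $n_i(Q)$ count the obstacles that cut $Q$ in direction $i$. For $i\ne j$, let $n_{ij}(Q)$ count those that cut it in both directions. These numbers do not increase when $Q$ shrinks.

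The next lemma is a version of the partition of Overmars and Yap [13].

**Lemma 3.2.** *For real numbers $t_1,\dots,t_d\ge1$, every box $Q$ can be partitioned into $O(t_1\cdots t_d)$ boxes $Q'$ with*
$$n_i(Q')\le \frac{n_i(Q)}{t_i},\qquad n_{ij}(Q')\le\frac{n_{ij}(Q)}{t_it_j}.$$

*Proof.* For $i=1,\dots,d$, we slice every current box $P$ orthogonally to direction $i$. Consider one of the $d$ families counted by $n_i(P)$ and $n_{ij}(P)$, $j\ne i$, and let it have $n$ members. Sort its at most $2n$ endpoints in $\operatorname{int}P_i$ with multiplicity, and slice at every $(\lfloor n/t_i\rfloor+1)$-th of them. This takes fewer than $2t_i$ hyperplanes, and each slice is cut in direction $i$ by at most $n/t_i$ members. Doing so for all $d$ families yields at most $3dt_i$ slices. □

### 3.1. Orthants

An obstacle is an *orthant in $Q$* if it misses $Q$ or if, for every $i$, at most one endpoint of $O_i$ lies in $\operatorname{int}Q_i$. We will bound $N^\circ$ in terms of matchings in the complete graph on the directions $[d]$. For edge weights $w\ge0$, put

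$$w(M)=\prod_{e\in M}w_e,\qquad\Phi(w)=\max_Mw(M),\qquad\Phi(Q)=\Phi\big((n_{ij}(Q))_{ij}\big).$$

The empty matching has weight 1, so $\Phi\ge1$. A matching that attains $\Phi(w)$ is *$w$-optimal*. We say that $Q$ *splits* if the graph on $[d]$ with edges $\{ij:n_{ij}(Q)>0\}$ is disconnected. In such a box, the free set is a product of sets of lower dimension.

The two following lemmas reduce everything to boxes that split. The exchange argument in the first is the one behind Gallai's lemma [11].

**Lemma 3.3.** *Let $w_{ij}\ge n_{ij}(Q)$ for all $ij$, and suppose that some $w$-optimal matching misses at least two directions. Then $Q$ can be partitioned into boxes $Q'$ that split and satisfy $\sum_{Q'}\Phi(Q')=O(\Phi(w))$.*

*Proof.* We modify the weights for $i=1,\dots,d$ in turn. Let $t_i\ge1$ be the current value of $\Phi$ divided by the largest current weight of a matching that misses $i$. Divide the weights of all edges at $i$ by $t_i$. This divides $\Phi$ by $t_i$, and afterward some optimal matching misses $i$. Every optimal matching remains optimal, because it covers $i$ if $t_i>1$.

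The final weights $w'_{ij}=w_{ij}/(t_it_j)$ therefore satisfy $t_1\cdots t_d\,\Phi(w')=\Phi(w)$. Each direction is missed by a $w'$-optimal matching, and some $w'$-optimal matching misses two directions.

Write $a\sim b$ if $a=b$ or if no $w'$-optimal matching misses both $a$ and $b$. We claim that this relation is transitive. Suppose that $a\sim b\sim c$ for distinct $a,b,c$, and that an optimal matching $M$ misses $a$ and $c$. Then $M$ covers $b$. Let $M'$ be optimal and miss $b$. The component $P$ of $M\triangle M'$ containing $b$ is a path with endpoint $b$. Both $a$ and $c$ have degree at most one in $M\triangle M'$, so one of them, say $a$, is not on $P$. The weights of the matchings $M\triangle P$ and $M'\triangle P$ have product $\Phi(w')^2$, so both are optimal. But $M\triangle P$ misses $a$ and $b$, a contradiction.

Thus $\sim$ is an equivalence relation with at least two classes. Apply Lemma 3.2 with parameters $2t_i$. It gives $O(t_1\cdots t_d)$ boxes with $n_{ij}(Q')\le w'_{ij}/4$, which proves the bound on the sum. If $n_{ij}(Q')>0$, then $w'_{ij}>1$. Adding $ij$ would then improve any optimal matching that misses $i$ and $j$, so $i\sim j$. Hence $Q'$ splits. □

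The hypothesis of Lemma 3.3 fails, for instance, if $d$ is odd and all weights equal $k>1$. We now establish it locally.

**Lemma 3.4.** *Let $d\ge2$, let there be at most $k$ obstacles, all of them orthants in $D$, and let $\ell=\lceil\log(k+1)\rceil$. Up to a null set, the free part of $D$ is covered by boxes $Q\subseteq D$ with weights $w^Q$ that satisfy the hypothesis of Lemma 3.3 and*
$$\sum_Q\Phi(w^Q)=O\big(\ell^d\,\Phi(D)\big).$$

*Proof.* The endpoints of the obstacles divide $D_i$ into at most $2^\ell$ intervals. We call this the partition of level $\ell$. Repeatedly merging neighbors in pairs gives partitions of levels $\ell-1,\dots,0$, the last of which is $\{D_i\}$. A *cell of type* $v\in\{0,\dots,\ell\}^d$ is a product of intervals of levels $v_1,\dots,v_d$.

*Step 1: choosing the boxes.* Fix a free point $x$ in the interior of a cell of type $(\ell,\dots,\ell)$. Let $P_v$ be the cell of type $v$ that contains $x$. Interpolate $v\mapsto n_e(P_v)$ multilinearly on every unit cube to obtain a continuous function $w_e$ on $[0,\ell]^d$. Then

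$$n_e(P_{\lceil u\rceil})\le w_e(u)\le n_e(P_{\lfloor u\rfloor}),\tag{4}$$

and $w_e(u)=0$ if $u_i=\ell$ for some $i\in e$.

For $i\in[d]$, let $a_i(u)$ be the largest $w(u)$-weight of a matching that covers every direction in $[d]\setminus\{i\}$. Let $a_*(u)\ge1$ be the largest weight of a matching that misses at least two directions. Read indices cyclically. Define a continuous self-map of $[0,\ell]^d$ whose $i$-th component is the projection of

$$u_i+a_{i+1}(u)-a_*(u)$$

onto $[0,\ell]$. By Brouwer's theorem, it has a fixed point $u$. If $u_i=\ell$, then $a_{i+1}(u)=0$ and the $i$-th component would decrease. Therefore, for all $i$,

$$u_i<\ell,\qquad a_{i+1}(u)\le a_*(u),\qquad a_{i+1}(u)=a_*(u)\ \text{ if }u_i>0.\tag{5}$$

In particular, $\Phi(w(u))=a_*(u)$. By (4), the box $Q=P_{\lceil u\rceil}$ with weights $w(u)$ satisfies the hypothesis of Lemma 3.3.

For each box $Q$ obtained in this way, keep one choice of $x$ and $u$, and put $w^Q=w(u)$. Associate $Q$ with the type $v=\lfloor u\rfloor$ and the cell $P=P_v$. There are at most $\ell^d$ types, and each pair $(v,P)$ is associated with at most $3^d$ boxes. It thus suffices to show that each type contributes $O(\Phi(D))$.

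*Step 2: a counting inequality.* Define

$$s_i(P)=\sum_{M\text{ covers }[d]\setminus\{i\}}\ \prod_{e\in M}n_e(P).$$

Let $\pi_i$ delete the $i$-th coordinate. If $S$ is a set of cells of one type on which $\pi_i$ is injective, then

$$\sum_{P\in S}s_i(P)\le s_i(D)=O(\Phi(D)).\tag{6}$$

Indeed, $s_i(P)$ counts matchings $M$ together with, for each $e\in M$, an obstacle that cuts $P$ in both directions of $e$. For each $j\ne i$, the obstacle on the edge at $j$ has exactly one endpoint in $\operatorname{int}D_j$. This endpoint lies in $\operatorname{int}P_j$. The counted object therefore determines $\pi_i(P)$, which proves (6).

*Step 3: the contribution of one type.* We distinguish three cases.

If $u=0$, then $Q=D$, and it contributes $\Phi(D)$.

If $u$ has both zero and positive components, there is an $i$ with $u_{i-1}>0$ and $u_i=0$. By (4) and (5), $\Phi(w^Q)=a_i(u)\le s_i(P)$. Since $v_i=0$, the map $\pi_i$ is injective on all cells of type $v$. Summing (6) over $i$ bounds the contribution of these boxes.

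If all components of $u$ are positive, then (4) and (5) give

$$1\le\Phi(w^Q)\le\min_is_i(P).\tag{7}$$

Thus $P$ meets an obstacle, and it has a free point in its interior. In every direction, this obstacle reaches the lower or the upper end of $D$. Group the cells according to these $2^d$ orientations, and consider one group $S$. After reflections, its obstacles reach all upper ends. No cell $P'\in S$ comes strictly after another cell $P\in S$ in every direction, since the obstacle meeting $P$ would contain $\operatorname{int}P'$.

Such a set can be partitioned into $S_1,\dots,S_d$ with $\pi_i$ injective on $S_i$; see [7, proof of Theorem 1.5]. To recall the argument, let $S_i$ consist of the last cell in each fiber of $\pi_i$ on $S\setminus(S_1\cup\dots\cup S_{i-1})$. From a cell that is never selected, one could move strictly forward in the directions $d,d-1,\dots,1$ in turn without leaving $S$. This is impossible.

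Applying (7) and then (6) to each $S_i$ completes the proof. □

**Theorem 3.5.** *Let $d\ge1$, and let there be at most $k$ obstacles, all of them orthants in $D$. Then*
$$N^\circ(D)=O\big(\Phi(D)(\log2k)^{d^2}\big)=O\big(k^{\lfloor d/2\rfloor}(\log2k)^{d^2}\big).$$
*Moreover, $N^\circ(D)=O(k^{d/2})$.*

*Proof.* We use induction on $d$. For $d=1$, the free part of $\operatorname{int}D$ is an interval. For $d\ge2$, Lemmas 3.4 and 3.3 cover almost all of the free part of $D$ by boxes $Q$ that split, with $\sum_Q\Phi(Q)=O((\log2k)^d\,\Phi(D))$.

Consider such a box. If an obstacle contains its interior, then $N^\circ(Q)=0$. Otherwise, there is a partition $[d]=I\cup J$ into nonempty sets such that each obstacle meeting $Q$ cuts it only in directions of $I$ or only in directions of $J$. Project the obstacles accordingly. The free part of $\operatorname{int}Q$ is the product of the free parts of $\operatorname{int}Q_I$ and $\operatorname{int}Q_J$, and $\Phi(Q)=\Phi(Q_I)\Phi(Q_J)$. By induction,

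$$N^\circ(Q)=O\big(\Phi(Q)(\log2k)^{|I|^2+|J|^2}\big).$$

The first claim follows since $d+|I|^2+|J|^2\le d^2$.

For the last claim, apply Lemma 3.2 with $t_i=2\sqrt k$. All $n_{ij}$ vanish in the resulting $O(k^{d/2})$ boxes. The free part of the interior of each box is then a product of intervals. □

For unbounded orthants, Lemma 3.1 turns these bounds into exact covers.

### 3.2. Cubes

To pass from orthants to cubes, we use a standard compressed quadtree construction; compare [2, 3].

**Lemma 3.6.** *Let $V$ be a finite multiset of points and let $t\ge1$ be an integer. Then $D$ can be partitioned into $O(1+|V|/t)$ boxes, each contained in a cube with fewer than $t$ points of $V$ in its interior.*

*Proof.* Let $\nu(C)$ count the points in $\operatorname{int}C$. We recursively partition a cube $C\supseteq D$ and intersect with $D$ at the end. If $\nu(C)<t$, we keep $C$. Otherwise, we descend from $C$ through dyadic children as long as there is a child with more than $\nu(C)-t$ interior points. Let $C'$ be the last cube, or the limit point if the descent does not stop. Fewer than $t$ points of $\operatorname{int}C$ lie outside $C'$.

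If $C'$ is a cube, we recurse on its $2^d$ children, each of which has at most $\nu(C)-t$ interior points. The number of calls with $\nu\ge t$ is at most $2\nu(C)/t-1$. This follows by induction, distinguishing whether none, one, or several children have $\nu\ge t$.

It remains to partition $C\setminus C'$ into $O(1)$ suitable boxes. Each of the $2d$ gaps between corresponding facets of $C$ and $C'$ is zero or at least the side length of $C'$. Repeatedly remove the slab belonging to the largest remaining gap $g>0$. It has thickness $g$, and its other sides have length at most $3g$. Divide it into $3^{d-1}$ boxes with sides at most $g$. Each of them extends to a cube of side $g$ in $C$ whose interior misses $C'$. □

From now on $d\ge2$. Put $\gamma=d^2$ if $d\ge4$ is even, and $\gamma=0$ otherwise.

**Theorem 3.7.** *Let the obstacles be $k$ cubes, and suppose that no point of $\mathbb R^d$ lies in more than $t\in[k]$ of them. Then*
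$$N^\circ(D)=O\big(k\,t^{\lceil d/2\rceil-1}(\log2t)^\gamma\big).$$

*Proof.* We use two elementary facts about an obstacle that meets a closed cube $C$. If it is smaller than $C$, it has a vertex in $\operatorname{int}C$. Otherwise, it contains all points of $\operatorname{int}C$ that are sufficiently close to some vertex of $C$. Both facts follow coordinate by coordinate.

We first treat $t=k$.

*Odd $d$.* Lemma 3.2 with $t_i=2\sqrt k$ gives $O(k^{d/2})$ boxes $Q$ with $n_{ij}(Q)=0$ and $n_i(Q)\le\sqrt k$. The free part of $\operatorname{int}Q$ is a product of one-dimensional sets. Suppose that a cube meeting $Q$ has both endpoints in $\operatorname{int}Q_i$. It spans $Q$ in all other directions, so $Q_i$ is the unique longest side of $Q$. Thus all factors but one are intervals, and the remaining factor consists of at most $\sqrt k+1$ intervals. In total, $O(k^{(d+1)/2})$ boxes suffice.

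*Even $d$.* Apply Lemma 3.6 with parameter 1 to the vertices of the cubes. By the first fact, all cubes are orthants in each of the resulting $O(k)$ boxes $Q$. For $d=2$, we also have $n_{12}(Q)=0$, so $N^\circ(Q)\le1$.

For $d\ge4$, we estimate $\sum_Q\prod_{e\in M}n_e(Q)$ for each matching $M$. If $M$ is not perfect, the sum is at most $O(k)\cdot k^{d/2-1}$. If $M$ is perfect, choose for each $e\in M$ a cube and one of its endpoints in each direction of $e$. There are $(4k)^{d/2}$ choices. Each defines a point, which lies in the interior of at most one $Q$. Hence the sum is at most $(4k)^{d/2}$. This gives $\sum_Q\Phi(Q)=O(k^{d/2})$, and Theorem 3.5 proves the claim.

*General $t$.* Apply Lemma 3.6 with parameter $t$ to the vertices. By the two facts, each of the $O(k/t)$ containing cubes meets fewer than $t$ smaller obstacles and at most $2^dt$ others. Now apply the case already proved in each box. □

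### 3.3. The Master Problem

Successive cubes overlap very little. The argument is the packing argument familiar from Besicovitch's covering theorem. We write $f=|F|/L$. This function is $\lambda$-Lipschitz and satisfies $f(y^j)=r_j$.

**Lemma 3.8.** *Suppose that Assumption 1 holds and the sample is successive. Then no point lies in more than $4^d(2+\log R)$ cubes $B^j$. If $\lambda<1$, the same holds with $2/(1-\lambda)$ in place of $R$.*

*Proof.* Projecting a point onto $D$ does not increase its distance to any center, so it suffices to consider $z\in D$. Let $J=\{j:z\in B^j\}$ and $\delta_j=\|y^j-z\|$. Suppose that $r_j\ge\alpha$ and $\delta_j\le\beta$ for all $j\in J$, where $0<\alpha\le\beta$. For $i<j$ in $J$, we have

$$\|y^i-y^j\|\ge r_i\ge\max\{\alpha,\delta_i\}.$$

Classify the indices by the intervals $[0,\alpha),[\alpha,2\alpha),[2\alpha,4\alpha),\dots$ that contain $\delta_j$. There are at most $2+\log(\beta/\alpha)$ classes. For a suitable $s$, the centers of one class lie in an open cube of side $4s$ and have pairwise distance at least $s$. Each class thus has at most $4^d$ members.

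We can always take $\alpha=\varepsilon/L$ and $\beta=\sigma$. If $\lambda<1$, the inequality $|f(z)-r_j|\le\lambda r_j$ also allows $\alpha=f(z)/2$ and $\beta=f(z)/(1-\lambda)$. □

**Theorem 3.9.** *Suppose that Assumption 1 holds. Let $m=\min\{k,\log R\}$, and put $\gamma'=d^2$ for odd $d$ and $\gamma'=0$ for even $d$.*

*(a) If the sample is successive and $\lambda<1$, then $N(\Omega)=O_\lambda(k)$.*

*(b) If the sample is successive, then $N(\Omega)=O(k\,m^{\lceil d/2\rceil-1}(\log2m)^\gamma)$.*

*(c) If $\lambda<1$, then $N(\Omega)=O_\lambda(k^{\lfloor d/2\rfloor}(\log2k)^{\gamma'})$.*

*(d) In general, $N(\Omega)=O(k^{\lceil d/2\rceil}(\log2k)^\gamma)$.*

*In each case, (3) is an ideal formulation of $\Omega$ with $\lceil\log N(\Omega)\rceil$ binary variables.*

*Proof.* By Lemma 3.1, it suffices to bound $N^\circ(D)$ after decreasing all radii by a small $\eta$. This does not increase the overlap of the cubes. Parts (a), (b), and (d) therefore follow from Theorem 3.7 and Lemma 3.8.

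For (c), we only use that the radii are positive values of a $\lambda$-Lipschitz function $f$. Replacing $f$ by $f-\eta$ preserves this, so we suppress $\eta$. Let $\delta=(1-\lambda)/4$, and let $s_j$ be the power of two in $(\delta r_j/2,\delta r_j]$. For each $j$, mark all closed dyadic cubes of side $s_j$ that meet $B^j\cap D$. There are at most $\kappa=(4/\delta+2)^d$ of them.

The inclusion-maximal marked cubes have disjoint interiors and cover $D\setminus\Omega$. Apply Theorem 3.7 with $t=1$ to their interiors. It covers almost all of the rest of $D$ by $O(\kappa k)$ boxes, and these lie in $\Omega$.

Now let $C$ be a maximal marked cube such that $C\cap D$ is full-dimensional, and let it be marked by $j$. Every $z\in C\cap D$ satisfies

$$f(z)\ge r_j-\lambda(r_j+s_j)\ge3s_j.$$

If $z\in B^i$, then $f(z)<2r_i$, and thus $r_i>s_j$. Hence all cubes $B^i$ are orthants in $C\cap D$.

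Let $k_C$ of them meet $C\cap D$. If $B^i$ does, then $C$ shares interior points with a cube marked by $i$, and contains that cube by maximality. Thus $\sum_Ck_C\le\kappa k$, and so $\sum_Ck_C^{\lfloor d/2\rfloor}\le\kappa k^{\lfloor d/2\rfloor}$. Applying Theorem 3.5 in each $C\cap D$ proves (c).

The last assertion is Lemma 2.3. □

**Remark 3.10.** For Problem (1), one uses (3) once per nonlinear constraint. Idealness refers to each relaxation separately, and not to its intersection with $X$. Doubling a valid Lipschitz constant always leads to case (a) with $\lambda=1/2$. The iteration bound of [15, Theorem 3.4] then grows by a factor of at most $2^d$, where $d$ is the largest dimension of a constraint.

**Remark 3.11.** The fixed points of Lemma 3.4 need not be computed. In a box that meets $t$ cubes, the endpoints define a grid with $O(t^d)$ relatively open faces and $O(t^{2d})$ boxes. Every maximal free box is among the latter. For fixed $d$, greedy set cover therefore finds a cover in polynomial time that is optimal up to a factor $O(\log2t)$.

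## 4. Worst-Case Study

We now show that all four entries of Table 1 are attained. The instances are products of staircases, as is usual in lower bounds for unions of cubes; compare [4]. We arrange them so that they yield witness sets and, for the first row of the table, so that the algorithm of [15] generates them.

### 4.1. Staircases and Rows

Fix an integer $n\ge1$ and an index $a$ with $2a\le d$. A *staircase in the coordinate pair $a$* consists of $n$ cubes. The $s$-th cube has some radius $\rho>n^2$, which may depend on $s$. Its center has the entries $s-1+\rho$ and $(n-s)^2+\rho$ in the coordinates $2a-1$ and $2a$, and zeros elsewhere. Within $[0,\rho)^d$, this cube is given by

$$x_{2a-1}>s-1,\qquad x_{2a}>(n-s)^2.\tag{8}$$

The *notches* are the points $(j,(n-j)^2)$ with $j=0,\dots,n$. No notch satisfies (8), since this would require $s\le j<s$. The midpoint $(\xi,\zeta)$ of two distinct notches satisfies $\zeta>(n-\xi)^2$ by strict convexity. Hence it satisfies (8) for $s=\lceil\xi\rceil$.

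For the second building block, let $K=\lfloor k/2\rfloor$ and $\tau_j=jk^2+j^2$ for $j=0,\dots,K$. Note that $k^2\le\tau_K\le k^3$. The *row* consists of the $K$ disjoint cubes that are centered on the $d$-th axis and have the $d$-th sides $(\tau_{j-1},\tau_j)$. Their radii exceed $k^2/2$. The radii of cubes $i$ and $j$ differ by $|i-j|$, whereas their centers are at least $k^2|i-j|$ apart.

If $\tau_i+\tau_j=2\tau_l$, then $(i+j-2l)k^2=2l^2-i^2-j^2$. The right-hand side has absolute value less than $k^2$. Thus both sides vanish, which forces $i=j$. The midpoint of two distinct values $\tau_i,\tau_j$ therefore lies in the $d$-th side of a cube of the row.

### 4.2. Results

**Theorem 4.1.** *Let $d\ge2$, $\lambda\in(0,1]$, and $\max\{2^{d+1},\lambda^{-1/2}\}\le k\le R^{1/4}$. Let $E$ be an entry of Table 1 in the column of $\lambda$. Then there are a function $F$ and a sample of the corresponding kind with at most $k$ points that satisfy Assumption 1, such that $\Omega$ has a witness set of size at least $c_dE$, where $c_d>0$ depends only on $d$.*

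*Consequently, $\Omega$ is not a union of fewer than $c_dE$ convex sets, and every formulation has at least $\log E-O(1)$ integer variables. The successive samples are the first iterates of Algorithm 1 of [15] on an instance of (1).*

*Proof.* Let $L=\varepsilon=1$ and $D=[0,R]^d$. It suffices to specify cubes with centers in $D$, radii greater than 1, and

$$|r_i-r_j|\le\lambda\|y^i-y^j\|.\tag{9}$$

The function $F(x)=\max_j(r_j-\lambda\|x-y^j\|)$ is then $\lambda$-Lipschitz and satisfies $F(y^j)=r_j$.

*Successive sample, $\lambda<1$.* Take the row. It is successive, and (9) holds since $k^{-2}\le\lambda$. The points $\tau_je_d$ form a witness set of size $K+1\ge k/2$.

*Arbitrary sample, $\lambda<1$.* Let $q=\lfloor d/2\rfloor$ and $n=\lfloor k/q\rfloor$. Take a staircase in each pair $a\in[q]$, with all radii equal to $2n^2$. Consider the points that have a notch in each pair and a zero in a possible remaining coordinate. They form a witness set of size $(n+1)^q\ge(k/q)^q$.

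*Successive sample, $\lambda=1$.* Let $q=\lceil d/2\rceil-1$ and $n=\max\{1,\lfloor m/(16d)\rfloor\}$. Take the row, followed by a staircase in each pair $a\in[q]$. Number the staircase cubes by $\nu\in[qn]$ and give them the radii $\rho_\nu=4^\nu\tau_K$. There are $K+qn\le k$ cubes. All centers lie in $D$, because their entries are nonnegative and at most

$$2\cdot4^{qn}\tau_K\le\max\{2^{d+1},2R^{1/16}\}\,k^3\le R.$$

All points of the cubes preceding the $\nu$-th staircase cube have all entries below $\rho_\nu$. The center of that cube has an entry of at least $\rho_\nu$. Hence the sample is successive.

To verify (9), compare a staircase cube $j$ in the pair $a$ with an earlier cube $i$. In one coordinate $c\in\{2a-1,2a\}$, the lower endpoint of cube $i$ is at most that of cube $j$. This follows from (8) if both belong to the same staircase. Otherwise, the lower endpoint of cube $i$ is negative. Thus $0\le r_j-r_i\le y^j_c-y^i_c$.

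Consider the points that have a notch in each pair $a\in[q]$, a value $\tau_j$ in coordinate $d$, and a zero in a possible remaining coordinate. All of them lie in $\Omega$. If two of them differ in a pair, their midpoint lies in a staircase cube, since all its entries are at most $\tau_K$. If they differ in coordinate $d$, their midpoint lies in a cube of the row, since its other entries are at most $n^2<k^2/2$. We obtain a witness set of size

$$(K+1)(n+1)^q\ge\frac k2\Big(\frac m{16d}\Big)^q.$$

*Arbitrary sample, $\lambda=1$.* Repeat the last construction with $k$ in place of $m$ and with all staircase radii equal to $4\tau_K$. The entries of the centers are at most $8k^3\le R$. The proofs of (9) and of the witness property are unchanged.

Finally, let $y^1,\dots,y^{k'}$ be one of the successive samples, and consider

$$\begin{aligned}\min_{x,z}\quad&\sum_{j=1}^{k'+1}jz_j\\ \text{s.t.}\quad&x\in D,\quad z\in\{0,1\}^{k'+1},\quad\sum_jz_j=1,\quad F(x)=0,\\&\|x-y^j\|\le R(1-z_j),\quad j\in[k'].\end{aligned}$$

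This problem has the form (1). Once $B^1,\dots,B^{j-1}$ are excluded, the points $y^1,\dots,y^{j-1}$ are infeasible and $y^j$ is feasible for the master problem. So the next iterate is $(y^j,e_j)$. After $k'$ iterations, the feasible set of the master problem is $\Omega\times\{e_{k'+1}\}$. □

**Remark 4.2.** A product of witness sets is a witness set of the product. For constraints on disjoint sets of variables, the lower bounds therefore add up. Modeling their relaxations jointly cannot avoid this.

## 5. Conclusion

The cubes generated by the algorithm of [15] are much simpler than arbitrary cubes. In fixed dimension, their complement has an ideal formulation of nearly linear size with $\log k+O(1+\log\log R)$ binary variables. For $d=3$, the dimension of a pipe constraint, the worst case of Section 4 has on the order of $k\min\{k,\log R\}$ convex pieces, compared with $k^2$ for arbitrary evaluation points. Any new rule for choosing iterates keeps the first bound as long as it evaluates only outside the cubes already excluded.

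We have not optimized the constants and make no claim about solver times. Three questions remain open.

1. Can the logarithmic factor in Theorem 3.5 be removed? This would determine the number of integer variables up to an additive constant in every case of Theorem 4.1.
2. Our boxes may overlap. Does Theorem 3.5 also hold for partitions, as is known for $d=3$ from [1]?
3. Can the cover be updated between iterations so that (3) becomes effective in computations?
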